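# Regret of Contamination-Aware Experiments on Networks: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We revisit the regret guarantee of Erturk and Turkel [1] for a decision maker (DM) who estimates linear spillovers on an $N$-node network and then treats at most $D$ nodes. **Their Theorem 1 is false as stated, so we cannot prove it at full strength.** On a network with 149 nodes, we give an experiment for which it fails whatever estimator the DM uses.

In its place we prove a corrected bound, for standardized covariates and a centered Gaussian estimation error of least-squares type. It keeps their confidence level $1-e^{-(\tau-1)^2/2}$ for $\tau\ge1$, and at $\tau=3$ it is sharp in the worst case up to an absolute constant. Under the same assumptions we recover their exact inequality when its denominator is positive, its undefined symbol $n$ is read as $N$, and $D\ge\sqrt d\,N^{3/4}$. Here $d$ measures how much partial exposure inflates the estimation error.

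Erturk and Turkel indicate a proof by perturbation analysis of a linear program, without giving details. Their bound resembles the estimates of Renegar [6]. We instead compare the chosen policy directly with the oracle's. This comparison is folklore for linear bandits (see Li, Ma and Srebro [3, Proposition 4]). The closest argument we know is that of Maiti, Xu and Jamieson [5, Section 2.1], who combine it with the Borell–TIS inequality. Our proof needs neither perturbation theory nor a concentration theorem, only Cauchy–Schwarz, convexity and Markov's inequality. The tail estimate is a standard Chernoff calculation, with sharper versions in [2], and the counterexample uses Le Cam's two-point method [4]. We claim no novelty for these tools.

## 2 Model

Let $A$ be the adjacency matrix of an undirected graph on $N$ nodes, with self-edges, and let $P=\mathrm{Diag}(A\mathbf 1)^{-1}A$. A treatment vector $\pi\in[0,1]^N$ produces the exposures $e=P\pi\in[0,1]^N$. The covariates $x_i\in\mathbb R^k$ form the columns of $X$, and the outcomes are
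$$Y_i=\beta^Tx_i+\Gamma^Tx_i\,e_i+\epsilon_i,$$
with independent $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ and $\sigma_\epsilon>0$.

Each experiment treats one node, and at most $\bar C$ nodes may be exposed in total. Write $X_s$ for the covariate matrix of the exposed nodes. For $1\le D\le N$, the feasible policies and their values are
$$\Pi=\{\pi\in[0,1]^N:\mathbf 1^T\pi\le D\},\qquad V(\pi)=\Gamma^TXP\pi .$$
The oracle's policy $\pi^*$ maximizes $V$ over $\Pi$. The DM's policy $\hat\pi$ maximizes $\hat\Gamma^TXP\pi$, where $\hat\Gamma$ is an estimate of $\Gamma$.

We take the path of experimentation to be fixed in advance. Algorithm 1 of [1] is of this kind, since it reads only $A$, $X$ and $\bar C$. Our upper bound uses two assumptions.

**(A1)** The diagonal entries of $XX^T$ equal 1. The matrix $X_sX_s^T$ is invertible, and its diagonal entries are at most 1.

This is the standardization in [1]. It allows $X_s$ either to be a submatrix of $X$ or to be standardized separately.

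**(A2)** For some $d\ge1$, the error $\hat\Gamma-\Gamma$ is centered Gaussian with covariance $\Sigma\preceq d^2\sigma_\epsilon^2(X_sX_s^T)^{-1}$.

No estimator is specified in [1], so an assumption about $\hat\Gamma$ is needed. The textbook least-squares covariance corresponds to $d=1$. In this model, however, an exposed node with $d_i$ neighbors, counting itself, has exposure $1/d_i$. Suppose that $\beta$ is known, $X_s$ is a submatrix of $X$, and each exposed node is recorded once. Regressing $Y_i-\beta^Tx_i$ on $x_i/d_i$ gives
$$\Sigma=\sigma_\epsilon^2\Big(\sum_{i\text{ exposed}}x_ix_i^T/d_i^2\Big)^{-1}.$$
Thus (A2) holds with $d$ equal to the largest $d_i$ among exposed nodes with $x_i\ne0$. If $\beta$ is unknown but each node has an untreated baseline outcome with independent noise, subtracting the baseline gives (A2) with $d$ multiplied by $\sqrt2$.

## 3 Regret Analysis

The regret is $R=V(\pi^*)-V(\hat\pi)$. Norms of vectors are Euclidean, and $\sigma_1$ denotes the largest eigenvalue. Put
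$$q=\operatorname{tr}\big((X_sX_s^T)^{-1}\big),\qquad \delta=\tau\sigma_\epsilon q.$$
Theorem 1 of [1] asserts that, for all $\tau\ge0$,
$$\mathbb P(R\le K)\ge1-e^{-(\tau-1)^2/2},\tag{1}$$
where
$$K=\frac{\delta\max\{\sqrt{n+D^2},\ \|\Gamma\|\sigma_1(XX^T)\}}{\sqrt{n+1}}\cdot\frac{\sqrt{n+D^2}}{\sqrt{n+1}-\delta}.\tag{2}$$
The symbol $n$ is not defined there and presumably means $N$. We allow any $n\ge0$ unless we say otherwise.

Let $L=\max_{\pi,\pi'\in\Pi}\|P(\pi-\pi')\|$. Since exposures lie in $[0,1]$, we have $L\le\sqrt N$ on every graph.

**Theorem 1** *Assume (A1) and (A2), and let $\tau\ge1$. Then*
$$\mathbb P(R\le dL\delta)\ \ge\ 1-\tau e^{-(\tau^2-1)/2}\ \ge\ 1-e^{-(\tau-1)^2/2}.\tag{3}$$
*In particular, $R\le d\sqrt N\,\delta$ with at least this probability.*

*Proof.* Summing $1/\mu\ge2-\mu$ over the eigenvalues $\mu$ of $X_sX_s^T$ gives $q\ge k=\operatorname{tr}(XX^T)\ge\sigma_1(XX^T)$. Let $Z=\Gamma-\hat\Gamma$. The choice of $\hat\pi$ gives $\hat\Gamma^TXP(\pi^*-\hat\pi)\le0$, so by Cauchy–Schwarz,
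$$R\le Z^TXP(\pi^*-\hat\pi)\le\|Z\|\sqrt q\,L.\tag{4}$$

Put $v=d^2\sigma_\epsilon^2q$. By (A2), the variances of the coordinates of $Z$ sum to at most $v$. Hence $\|Z\|^2/v\le\sum_jp_jg_j^2$, where the constants $p_j\ge0$ sum to 1 and the $g_j$ are standard normal, possibly dependent. For $\theta=(1-\tau^{-2})/2\in[0,1/2)$, convexity gives
$$\mathbb E\,e^{\theta\|Z\|^2/v}\le\sum_jp_j\,\mathbb E\,e^{\theta g_j^2}=(1-2\theta)^{-1/2}=\tau.$$
By Markov's inequality and $\tau\le e^{\tau-1}$,
$$\mathbb P\big(\|Z\|>\tau\sqrt v\big)\le\tau e^{-\theta\tau^2}=\tau e^{-(\tau^2-1)/2}\le e^{-(\tau-1)^2/2}.$$
Outside this event, (4) gives $R\le\tau\sqrt{vq}\,L=dL\delta$. ∎

The original inequality follows whenever $K\ge dL\delta$.

**Corollary 1** *Assume (A1), (A2), $\tau\ge1$ and $\delta<\sqrt{n+1}$.*

*(a) Inequality (1) holds whenever $dL\le M$, where*
$$M=\frac{\max\{\sqrt{n+D^2},\ \|\Gamma\|\sigma_1(XX^T)\}\,\sqrt{n+D^2}}{n+1}.$$

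*(b) If $n=N$ and $\sqrt d\,N^{3/4}\le D\le N$, then (1) holds for every graph and every $\Gamma$.*

*(c) If $d\le\sqrt N$, then (1) holds for every $1\le D\le N$ with $R$ replaced by the regret per node, $R/N$.*

*Proof.* By (2), $K\ge M\delta$, which proves (a). Note that $M\ge(n+D^2)/(n+1)\ge1$. The hypotheses of (b) imply $d\le\sqrt N$, so
$$d\sqrt N\,(N+1)=dN^{3/2}+d\sqrt N\le D^2+N.$$
Hence $dL\le M$, and (a) applies. For (c), we have $dL\delta/N\le\delta\le K$. ∎

### 3.1 Counterexample and Sharpness

Some restriction on $\tau$ and $\delta$ is unavoidable. If $\delta>\sqrt{n+1}$, then $K<0\le R$. At $\tau=0$, (1) claims that $\mathbb P(R=0)\ge1-e^{-1/2}>0.39$. To see that this fails, take four isolated nodes with covariates $(\pm1/\sqrt2,0)$ and $(0,\pm1/\sqrt2)$. Treat each once, and let $\beta=0$, $D=1$ and $\Gamma=(\gamma,0)$ with $\gamma>0$. Least squares gives $\hat\Gamma\sim N(\Gamma,\sigma_\epsilon^2I)$, so $\mathbb P(R=0)=\mathbb P(\hat\Gamma_1>|\hat\Gamma_2|)$. This tends to $1/4$ as $\gamma\to0$.

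Excluding these cases does not rescue (1). Fix integers $m\ge r\ge1$, and put $N=2m+2r+1$ and $d=r+2$. Consider the following instance.

- **Network.** There is a node $u$, two sets $H_+,H_-$ of $r$ nodes each, and two sets $B_+,B_-$ of $m$ nodes each. Join $u$ to every node, all of $H_+$ to all of $B_+$, and all of $H_-$ to all of $B_-$.
- **Covariates.** Let $k=1$ and $\beta=0$. Set $x_i=\pm1/\sqrt{2m}$ on $B_\pm$, and $x_i=0$ elsewhere.
- **Experiment.** The budget is $\bar C=N$. There is one period, in which $u$ is treated.

Every node is exposed, so $X_s=X$. The covariate has mean zero and $XX^T=1$, so (A1) holds and $q=1$. Each node of $B_\pm$ has $d$ neighbors, counting itself, so least squares satisfies (A2) with this $d$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2** *In this instance, let $r\le D\le N$. For every rule that selects $\hat\pi\in\Pi$ from the outcomes, there is a $\Gamma\in\{d\sigma_\epsilon,-d\sigma_\epsilon\}$ such that*
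$$\mathbb P\big(R\ge r\sigma_\epsilon\sqrt{m/2}\big)\ge\Phi(-1)>e^{-2}.\tag{5}$$
*For this $\Gamma$, inequality (1) fails at $\tau=3$, although $\delta<\sqrt{n+1}$, whenever*
$$2d\sigma_\epsilon\le\sqrt{n+1}\qquad\text{and}\qquad r\sqrt{m/2}>6\,\frac{n+D^2}{n+1}.\tag{6}$$

*Proof.* Write $h(\pi)=XP\pi$, so that $V=\Gamma h$. Treating exactly the nodes of $H_\pm$ is feasible and gives $h=\pm(r/d)\sqrt{m/2}$. For either sign of $\Gamma$, therefore, $V(\pi^*)\ge r\sigma_\epsilon\sqrt{m/2}$.

Under $\Gamma=\pm d\sigma_\epsilon$, the outcome vector has law $\mathbb P_\pm=N(\pm\sigma_\epsilon X^T,\sigma_\epsilon^2I)$, with density $f_\pm$. Since $X^T$ is a unit vector, and $f_+(y)\le f_-(y)$ exactly when $Xy\le0$,
$$\mathbb P_+\big(h(\hat\pi)\le0\big)+\mathbb P_-\big(h(\hat\pi)>0\big)\ge\int\min(f_+,f_-)=2\Phi(-1).$$
So for one of the two signs, $V(\hat\pi)\le0$ with probability at least $\Phi(-1)$. As $\Phi(-1)>0.15>e^{-2}$, this proves (5).

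Now let $\tau=3$, so that $\delta=3\sigma_\epsilon$. The first condition in (6) gives
$$\delta\le d\sigma_\epsilon=\|\Gamma\|\sigma_1(XX^T)\le\tfrac12\sqrt{n+1}.$$
Hence $K\le6\sigma_\epsilon(n+D^2)/(n+1)$. By the second condition, $K<r\sigma_\epsilon\sqrt{m/2}$. Thus $\mathbb P(R>K)>e^{-2}$, contradicting (1). ∎

For a concrete case, take $r=D=1$, $m=73$, $n=N=149$ and $\sigma_\epsilon=1$. At $\tau=3$ we have $K<4$, so (1) promises $\mathbb P(R>4)<0.136$. Yet $\mathbb P(R>6)>0.158$. No other reading of $n$ helps: for $D=1$ the second condition in (6) does not involve $n$, and the first holds for all $n\ge0$ once $\sigma_\epsilon\le1/6$.

Nor does it help to grant the DM an estimate with the textbook law $\hat\Gamma\sim N(\Gamma,\sigma_\epsilon^2)$. Take $r=D=1$ and $\Gamma=\sigma_\epsilon\le1/6$. With probability $\Phi(-1)$ we have $\hat\Gamma<0$, in which case $h(\hat\pi)<0$ and $R\ge\sigma_\epsilon\sqrt{m/2}/3$. At $\tau=3$ we have $K\le6\sigma_\epsilon$, so (1) fails once $m>648$.

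Finally, the same instances limit how far our bounds can be improved. Since $r\ge d/3$ and $m\ge N/5$,
$$r\sqrt{m/2}>d\sqrt N/10.$$
By (5), the bound $d\sqrt N\,\delta$ of Theorem 1 cannot be replaced at $\tau=3$ by $d\sqrt N\,\delta/30$, for any estimator.

Suppose further that $n=N$, $d\sqrt N\ge120$ and $r\le D\le\min\{N,\sqrt d\,N^{3/4}/11\}$. Then
$$6\,\frac{N+D^2}{N+1}\le6+\frac{6D^2}{N}\le\frac{d\sqrt N}{10},$$
so (1) fails whenever $2d\sigma_\epsilon\le\sqrt{N+1}$. For each fixed integer $d\ge3$, the threshold $\sqrt d\,N^{3/4}$ in Corollary 1(b) is therefore best possible up to an absolute constant as $N$ grows.

## References

[1] M. S. Erturk and E. Turkel. Contamination-aware experiments on networks. Graduate School of Business, Stanford University.

[2] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52, 1–6, 2012.

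[3] G. Li, C. Ma and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671, 2022.

[4] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53, 1973.

[5] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[6] J. Renegar. Some perturbation theory for linear programming. *Mathematical Programming* 65, 73–91, 1994.
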